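# Exact Exponents for On-Line AdaTron Learning with Restricted Training Sets: Spherical Inputs and Learning Rates $1\le\eta\le2$

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the late-time exponents of on-line AdaTron learning in a perceptron that recycles $p=\alpha N$ examples. The inputs are uniform on the sphere, the teacher is noiseless, the initial overlap with the teacher is non-negative, and examples are drawn with replacement. For every $\alpha>0$ and every learning rate $1\le\eta\le2$, we prove that the training error after $t$ passes is $e^{-(\theta+o(1))t}$ in probability, where
$$\theta=\frac34-\frac1{2\eta}.$$
This holds for $1\ll t\le(1-\epsilon)\log N$. The fraction of examples whose final stability is below $x$ is $x^{2\theta+o(1)}$, for $N^{-1/2+\epsilon}\le x\ll1$. The ridge that forms along the decision boundary is thus a power law, with an exponent independent of $\alpha$. Zero training error requires at least $(2-\theta-o(1))\,p\log p$ presentations.

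PACS: 87.10.+e, 02.50.-r, 05.40.-a

**Contents.** 1 Introduction. 2 Summary of the Model and its Properties. 3 A Solvable Process near the Decision Boundary. 4 Thinning of the Boundary Layer. 5 The Sparse Regime. 6 Derivation of the Exponents. 7 Discussion.

## 1 Introduction

Coolen and Saad [1,2] studied a perceptron that learns from a fixed set of $p=\alpha N$ examples. Recycling makes the fields non-Gaussian, and they proposed a closed diffusion equation for the field distribution. They could test it against an exact solution only for Hebbian learning [3]. For error-correcting rules they had to rely on simulations. The most singular case was the AdaTron rule, where a narrow ridge grows along the decision boundary. They expected a finite fraction of the examples to collect there for $\eta\le1$, and no such peak for $\eta>1$. The sharp features at the boundary also limited their numerical solutions at late times.

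Exact equations for general rules were later obtained by Heimel and Coolen [4]. Rigorous versions exist for gradient flow [5], for extensive mini-batches [6] and, with smooth rules, for single-example updates [7]. These are self-consistent equations for functions of two times, proved on bounded time intervals; Fan and Wang [7] leave the long-time analysis open.

The AdaTron rule, whose name comes from [8], is also the relaxation method for linear inequalities [9]. Leventhal and Lewis [10] proved linear convergence of its randomised version. Their bound involves a condition number and concerns the distance to the feasible set, not the number of errors. Late-time relaxation under full-batch descent has been studied by simulation and physical arguments [11,12]. Power laws in the perceptron's margin distribution are known from replica calculations at the jamming threshold [13].

In this paper we calculate the decay rate of the training error and the exponent of the ridge, for $1\le\eta\le2$ and all $\alpha$. To our knowledge neither has appeared in the literature, even as a conjecture.

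The mechanism is as follows. At late times the weights are moved mainly by examples that have long been waiting for correction. Each other example feels these updates as a noise of variance proportional to $e^{-t}$. The training error is dominated by a much larger population, namely the examples that have stayed within reach of this shrinking noise. Its decay is a persistence problem with randomly timed observations, related to those in [14], and it turns out to have a closed-form solution.

Section 2 states the results and Section 3 solves the persistence problem. Section 4 shows that the layer of examples near the boundary becomes thin. Section 5 controls the interactions in a thin layer at finite $N$, and Section 6 assembles the proofs. We close with a discussion of what remains open.

## 2 Summary of the Model and its Properties

### 2.1 The Microscopic Laws

The inputs $\xi^1,\dots,\xi^p$, with $p=\lfloor\alpha N\rfloor$, are independent and uniform on the sphere $|\xi|^2=N$. (The inputs in [2] are binary.) The teacher $B$ is a unit vector, and the fields are $x=J\cdot\xi$ and $y=B\cdot\xi$. The initial student is deterministic, with $J^2=Q_0$ and $B\cdot J=R_0$, where $0\le R_0<\sqrt{Q_0}$ are fixed.

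Every example has an independent rate-one Poisson clock. When it rings,
$$J\to J+\frac\eta N\,\xi\,|x|\,{\rm sgn}(y)\,1\{xy<0\}.$$
Thus $t$ counts passes through the training set, and the time variable of [2] is $\alpha t$. Throughout, $1\le\eta\le2$ and $q=\eta-1$.

Put $v_\mu={\rm sgn}(y_\mu)\xi^\mu/\sqrt N$ and $w=\sqrt N J$. The stabilities are $z_\mu=w\cdot v_\mu$. With $z^-=\max(-z,0)$ the rule reads
$$w\to w+\eta z_\mu^-v_\mu. \tag{1}$$
It turns a violated stability $z<0$ into $q|z|$. The map (1) is 1-Lipschitz, does not increase $|w|$, and does not decrease $B\cdot w$.

Write $G=I+H$ for the Gram matrix of the $v_\mu$, and $L(t)=\|z^-(t)\|^2$. Constants $c,C>0$ may depend on $\alpha,\eta,Q_0,R_0$. "W.h.p." means with probability tending to one, and "polylog" means a fixed power of $\log N$.

### 2.2 The Exponents

Let $E_{\rm t}(t)$ be the fraction of examples with $z_\mu(t)<0$. Let $F(x)$ be the fraction with $z_\mu(\infty)\le x$; the limit exists w.h.p. by Lemma 2. Let $T\in[0,\infty]$ be the first time at which $E_{\rm t}=0$. The following theorems hold in the model of Section 2.1, for every $\alpha>0$ and $1\le\eta\le2$, with $\theta=\frac34-\frac1{2\eta}$.

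**Theorem 1 (training error).** If $t_N\to\infty$ and $\limsup t_N/\log N<1$, then
$$t_N^{-1}\log E_{\rm t}(t_N)\to-\theta\qquad\text{in probability.}$$

**Theorem 2 (the ridge).** If $x_N\to0$ and $x_N\ge N^{-1/2+\epsilon}$ for some $\epsilon>0$, then
$$\frac{\log F(x_N)}{\log x_N}\to2\theta=\frac32-\frac1\eta\qquad\text{in probability.}$$

**Theorem 3 (learning time).** For every $\epsilon>0$, w.h.p. $T\ge(2-\theta-\epsilon)\log N$.

The sequences may vary arbitrarily slowly, so the order of limits used in [2], with $N\to\infty$ first, is included. For $\eta=1,\frac32,2$ one finds $\theta=\frac14,\frac5{12},\frac12$.

### 2.3 Properties of the Microscopic Laws

**Lemma 1.** W.h.p. the following hold.

(a) For all $1\le k\le p$ and all $S$ with $|S|\le k$, we have $\|H_{SS}\|^2\le C(k/N)\log(ep/k)$.

(b) For every $b\ne0$ with $\|b\|_\infty^2\le\|b\|^2/\log^4N$, all but $2\log^2N$ indices $\mu$ satisfy
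$$\tfrac13\|b\|^2\le N\sum_\nu H_{\mu\nu}^2b_\nu^2\le3\|b\|^2.$$

(c) $\lambda\cdot G\lambda\ge c\|\lambda\|^2$ for all $\lambda$ with non-negative entries.

*Proof.* Part (a) is the standard restricted isometry bound [15, Theorem 5.65], together with $\|G\|\le C$. The signs of the $v_\mu$ do not affect it.

For (b), let $m=\lfloor\log^2N\rfloor$. Fix a set $S$ of size $m$ and condition on its vectors, which are nearly orthonormal by (a). Independently for $\nu\notin S$, the sum $N\sum_{\mu\in S}H_{\mu\nu}^2$ lies in $[m/2,2m]$ except with probability $e^{-cm}$. By a union bound, no such $S$ has more than $m$ exceptional $\nu$ outside it. Since $NH_{\mu\nu}^2\le C\log N$, the average over $\mu\in S$ of $N\sum_\nu H_{\mu\nu}^2b_\nu^2/\|b\|^2$ lies in $[\frac12-o(1),2+o(1)]$. Hence neither inequality can fail for $m$ indices.

For (c), put $Y=\sum\lambda_\mu v_\mu$ and take a small constant $\delta$. The set $S_0=\{|y_\mu|<\delta\}$ has at most $\delta p$ elements. Form $S$ by adding the indices of the $\lceil\delta p\rceil$ largest remaining $\lambda_\mu$. Then
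$$\|\lambda_{S^c}\|\le\|\lambda_{S_0^c}\|_1/\sqrt{\delta p}\le C\,B\cdot Y\le C|Y|.$$
By (a), $\|\lambda_S\|\le2|Y|+C\|\lambda_{S^c}\|$. ∎

Let $\|x\|_{(k)}$ be the Euclidean norm of the $k$ entries of $x$ of largest modulus. If $x$ has at most $k$ non-zero entries, (a) gives
$$\|Hx\|_{(k)}^2\le C\frac kN\log\frac{ep}k\,\|x\|^2. \tag{2}$$

**Lemma 2.** Condition on data satisfying Lemma 1 and on the history up to $t$. Let $\lambda_\mu(s)$ be the sum of the updates $\eta z_\mu^-$ made on $\mu$ during $(t,t+s]$. The three quantities
$$\|\lambda(s)\|^2,\qquad|w(t+s)-w(t)|^2,\qquad\|z(t+s)-z(t)\|^2$$
are at most $C\sum z_\mu^-(t)^2$, summed over the clocks that have rung. In particular they are at most $CL(t)$, their expectations are at most $CsL(t)$, and $w$ converges. Moreover $\mathbb EL(t+s)\le Ce^{-cs}L(t)$.

*Proof.* An update changes $\lambda\cdot G\lambda+2\lambda\cdot z(t)$ by $-\eta(2-\eta)(z_\mu^-)^2\le0$. So $c\|\lambda\|^2\le2\lambda\cdot z^-(t)$, which gives the first assertions.

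The sum of the squared updates is at most $\|\lambda\|^2$, hence $\int_0^\infty\mathbb EL(t+s)\,ds\le CL(t)$. Also $L(t'')\le CL(t')$ whenever $t''\ge t'$. Therefore $\mathbb EL(t+s)\le CL(t)/s$, and iterating gives exponential decay. ∎

**Lemma 3.** W.h.p., $|y_\mu|$ and $|z_\mu(t)|$ are at most $\log^4N$ for all $\mu$ and $t\le\log N$. Moreover, for $1\le t\le\log N$ we have $|w(t)|\ge c\sqrt N$, and the angle between $w(t)$ and $B$ lies in $[c,\pi/2]$.

*Proof.* Let $w^{(\mu)}$ be the run that ignores example $\mu$. It is independent of $\xi^\mu$, so w.h.p. $|v_\mu\cdot w^{(\mu)}|\le\log N$ at every step, and likewise $|y_\mu|\le\log N$. The distance $|w-w^{(\mu)}|$ grows only at the rings of $\mu$, by at most $2\log N$ each time. There are at most $\log^2N$ such rings.

The drift of the non-decreasing quantity $B\cdot w$ is $\eta N^{-1/2}\sum z_\mu^-|y_\mu|$. By Lemma 2 it is at least $(c-C\sqrt s)\sqrt N$ on $[0,s]$, and the martingale part is at most polylog. Hence $B\cdot w(1)\ge c\sqrt N$.

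For the angle, rotation invariance lets us draw $B$ uniformly from the unit vectors with $B\cdot J(0)=R_0$. Given inputs and clocks, there are at most $2^p$ possible trajectories, one for each labelling, and each has at most $N^2$ steps. A given direction is within angle $\delta$ of $B$ with probability at most $(C\delta)^{N-2}$. For small $\delta$ a union bound applies. ∎

## 3 A Solvable Process near the Decision Boundary

We say that $Z$ is *driven by* a path $W$ if it has the increments of $W$ and, at the rings of an independent rate-one clock, jumps from $Z$ to $Z+\eta Z^-$.

### 3.1 Free Noise

Let $W^0$ be the centred Gaussian process with independent increments and variance $1-e^{-s}$. If $Z$ is driven by $W^0$, then $u_s=e^{s/2}Z(s)$ is a Markov process with generator
$$\mathcal L\varphi(u)=\tfrac12\varphi''(u)+\tfrac12u\varphi'(u)+1\{u<0\}\,[\varphi(-qu)-\varphi(u)]. \tag{3}$$

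**Lemma 4.** There is a bounded positive function $\varphi$, which is $C^1$ and piecewise $C^2$, with $\mathcal L\varphi=-\theta\varphi$. It has Gaussian decay at $+\infty$. At $-\infty$ it tends to zero if $q>0$, and to a positive constant if $q=0$.

*Proof.* Put $I_0(x)=e^{-x^2/2}$ and, for $a>0$,
$$I_a(x)=\frac1{\Gamma(a)}\int_0^\infty r^{a-1}e^{-(x+r)^2/2}dr.$$
Integration by parts gives $I_a''+xI_a'+(1-a)I_a=0$ and $I_{a+1}'=-I_a$. The values $c_a=I_a(0)$ satisfy
$$c_a=\frac{2^{-a/2}\sqrt\pi}{\Gamma(\frac{a+1}2)},\qquad c_{a+2}=\frac{c_a}{a+1},\qquad c_ac_{a+1}=\frac{\sqrt{\pi/2}}{\Gamma(a+1)},\qquad I_a'(0)=-ac_{a+1}.$$

Let $\nu=1-2\theta\in[0,\frac12]$, and take $\varphi=I_\nu$ on $[0,\infty)$. On the other half-line, $\psi(x)=\varphi(-x)$ must solve
$$\psi''+x\psi'-(1+\nu)\psi=-2I_\nu(qx),\qquad\psi(0)=c_\nu. \tag{4}$$
Let $X$ be the unit diffusion with drift $X/2$, and $\zeta$ its hitting time of zero. The Feynman–Kac formula provides the solution
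$$\psi(x)=\mathbb E_x\Big[\int_0^\zeta e^{-(1-\theta)s}I_\nu(qX_s)\,ds+c_\nu e^{-(1-\theta)\zeta}\Big].$$
It is bounded and positive, and has the stated limits. It remains to match derivatives at zero, which means showing $\psi'(0)=\nu c_{\nu+1}$.

Multiply (4) by $e^{x^2/2}I_{\nu+2}(x)$ and integrate. The boundary terms at infinity vanish along a sequence, since $e^{x^2/2}I_a(x)\le x^{-a}$ and $\psi$ is bounded. We obtain
$$\psi'(0)c_{\nu+2}+c_\nu c_{\nu+1}=2\mathcal J(q),\qquad\mathcal J(q)=\int_0^\infty I_\nu(qx)\,e^{x^2/2}I_{\nu+2}(x)\,dx.$$
For $0<{\rm Re}\,s<1$ the Mellin transform of $\mathcal J$ factorises:
$$\int_0^\infty q^{s-1}\mathcal J(q)\,dq=\Gamma(s)c_{\nu+s}\cdot\frac{\Gamma(1-s)}{\Gamma(\nu+2)}\int_0^\infty r^{\nu+s}e^{-r^2/2}dr=\frac{\sqrt{\pi/2}}{\Gamma(\nu+2)}\,\Gamma(s)\Gamma(1-s).$$
Now $\Gamma(s)\Gamma(1-s)$ is the transform of $1/(1+q)=1/\eta$. So $\mathcal J(q)=c_\nu c_{\nu+1}/((\nu+1)\eta)$, also at $q=0$ by continuity, and
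$$\psi'(0)=(2/\eta-\nu-1)\,c_{\nu+1}.$$
This equals $\nu c_{\nu+1}$ precisely when $\nu=1/\eta-1/2$, that is, when $\theta=\frac34-\frac1{2\eta}$. ∎

**Lemma 5.** For all $u_0$, $M\ge1$ and $s\ge0$,
$$\mathbb P(u_s\le M)\le CM^2e^{-\theta s}.$$
For $s\ge1$ and every interval $I\subset[-2,2]$ of length at least $\frac1{10}$, we have $\mathbb P(u_s\in I)\ge ce^{-\theta s}$. Here $c$ depends on $u_0$ only through a lower bound on $\varphi(u_0)$.

*Proof.* Itô's formula gives $\mathbb E\varphi(u_s)=e^{-\theta s}\varphi(u_0)$. Let $\chi(u)=1/(1+u_+^2)$. The ratio $\mathcal L\chi/\chi$ tends to $-1$ at $+\infty$, and also at $-\infty$ if $q>0$. Elsewhere $\varphi$ is bounded below, so $\mathcal L\chi\le-\frac34\chi+C\varphi$. Since $\theta\le\frac12$, this gives $\mathbb E\chi(u_s)\le Ce^{-\theta s}$ and the upper bound.

At the same ends $\varphi/\chi\to0$. Comparing the two expectations, $u_{s-1}$ lies with probability at least $ce^{-\theta s}$ in a fixed set $[-A,A]$, or $(-\infty,A]$ if $q=0$. From that set $I$ is reached in one more unit of time with probability bounded below. For $q=0$ this uses the reset to zero at a ring. ∎

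### 3.2 Partly Pinned Noise

Part of the noise on an example will come from known violated examples. Its total is known and only its timing is random. We therefore also consider $Z$ driven by
$$W(s)=\gamma-g(s)+fW^0(s),\qquad g(s)=\gamma e^{-s}+a\beta(e^{-s}), \tag{5}$$
where $\beta$ is an independent standard Brownian bridge, $a,f\ge0$, and $\frac14\le a^2+f^2\le4$. Thus $g(s)$ is the known push still to come. For $M\ge1$ define
$$P_M=\mathbb P\big(e^{K/2}Z(K)\le M\big),\qquad\pi=\mathbb P\big(-0.7<e^{K/2}Z(K)<-0.5,\ e^{K/2}|g(K)|<0.1\big).$$

**Lemma 6.** There is $c_0\in(0,\frac12)$ such that, for all $Z(0)$,

(a) $P_M\le CM^2(1+\gamma^2)e^{-c_0K}$.

Suppose also that $f\ge f_0>0$. Then for $K\ge K_0$, with constants depending on $f_0$ and, in (c), on $A$:

(b) $P_M\le CM^2(1+\gamma^2)Ke^{-\theta K}$.

(c) $\pi\ge ce^{-\theta K}$ if $|\gamma|,|Z(0)|\le A$. For $q=0$ no lower bound on $Z(0)$ is needed.

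(d) $P_M\le CM^2[\pi+(1+\gamma^2)e^{-0.95K}]$.

*Proof.* Put $U=e^{s/2}g$ and $D=e^{s/2}(Z+g)$. These form a time-homogeneous Markov process,
$$dU=-\tfrac12U\,ds+a\,d\mathsf B,\qquad dD=\tfrac12D\,ds+f\,d\mathsf B',$$
with independent Brownian motions $\mathsf B,\mathsf B'$ and jumps $D\to D+\eta(U-D)_+$ at rings.

Conditioning on the final value of a part of $fW^0$ moves that part into the pinned term. This preserves $a^2+f^2$ and adds a Gaussian variable of variance at most 4 to $\gamma$. We may therefore assume $f=0$ in (a). In (b) we may assume $a^2\ge\frac18$, at the cost of halving $f^2$.

(a) With $f=0$ the sum $Z+g$ is non-decreasing. It is at least $g$ just after each ring, because $\eta\ge1$. On the event defining $P_M$, either $M+|U(K)|>e^{K/4}$, or $U\le1$ at every ring in $[0,K/2]$.

Chebyshev's inequality bounds the first case. For the second, kill $U$ at the first ring with $U>1$. From $|U|\le4$ it is killed within unit time with probability bounded below, and $\mathbb EU(1)^2\le U(0)^2/e+4$. For small $\delta$, the killed expectation of $1+\delta U^2$ therefore contracts by a fixed factor in each unit of time.

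(b) Let $\zeta$ be the first zero of $U$. Since $e^{s/2}U$ is a Brownian motion run for time $a^2(e^s-1)$, we have $\mathbb P(\zeta>s)\le C(1+|\gamma|)e^{-s/2}$.

After $\zeta$, and given its final value, the rescaled noise is the same bridge as free noise of variance $a^2+f^2$. Its final value is $N(0,f^2)$, whose density is at most $2/f$ times that of $N(0,a^2+f^2)$. By Lemma 5, $P_M\le CM^2\,\mathbb Ee^{-\theta(K-\zeta\wedge K)}$. Now use $\theta\le\frac12$.

(c) First take free noise of variance $a^2+f^2$. By Lemma 5 the condition on $Z(K)$ has probability at least $ce^{-\theta K}$. If $|W(K)|>A'$, then for some $j$ the increment over $[j,(j+1)\wedge K]$ exceeds $A'e^{-j/4}/5$ in modulus. By the Markov property and Lemma 5, such paths contribute at most
$$C\sum_{j\ge0}\exp(-cA'^2e^{j/2})\,e^{-\theta(K-j)}.$$
For a large fixed $A'$ we may thus also require $|W(K)|\le A'$.

Now take the noise (5). Given $W(K)$, the path on $[0,K]$ is the same bridge as before, and it is independent of $g(K)$. On $[-A',A']$ the density of $W(K)$ is at least a constant times the free density. Given such a value, $g(K)$ is Gaussian with mean $O(e^{-K})$ and variance at most $4e^{-K}$. This proves (c).

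(d) Let $V=(1+\delta U^2)/(1+\delta D_+^2)$ with $\delta=1/200$. The generator applied to $V$, divided by $V$, is a sum of one term from each factor. Both terms are at most $4\delta$. The first tends to $-1$ as $|U|\to\infty$. The second tends to $-1$ as $D\to+\infty$. For $q>0$ and bounded $U$, the jumps make it tend to $-1$ as $D\to-\infty$ as well.

So $V$ has drift at most $-0.95V$ outside a set $\mathcal C$ of states covered by (c), and $V$ is bounded on $\mathcal C$. For $s\le K-K_0$, (c) and the Markov property give $\mathbb P((D,U)_s\in\mathcal C)\le Ce^{\theta(K-s)}\pi$. The last $K_0$ units of time increase $\mathbb EV$ by at most a constant factor. Hence
$$\mathbb EV(K)\le C(1+\gamma^2)e^{-0.95K}+C\pi\int_0^Ke^{-(0.95-\theta)(K-s)}ds.$$
Finally, $D-U\le M$ implies $V\ge c/M^2$. ∎

## 4 Thinning of the Boundary Layer

The comparison with Section 3 can start only once few examples lie near the boundary. This section proves that this happens for every $\alpha$.

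**Proposition 7.** For every $\rho>0$ there is $x>0$ such that, at each sufficiently large fixed $t$, w.h.p. at most $\rho p$ examples have $z_\mu(t)\le x$.

### 4.1 The Effective Single-Example Process

**Lemma 8.** At any finite set of times, the empirical law of the stabilities converges in probability, together with its second moments, to the law of
$$z(t)=R(t)|y|+h(t)+\sum_{t_i\le t}\Gamma(t,t_i)\kappa_i,\qquad\kappa_i=\eta z(t_i-)^-. \tag{6}$$
Here the standard normal $y$, the rate-one Poisson process $\{t_i\}$ and the centred Gaussian process $h$ are independent, and
$$R(t)=\lim B\cdot w(t)/\sqrt N,\qquad\mathbb Eh(t)h(s)=\lim w_\perp(t)\cdot w_\perp(s)/N,$$
where $\perp$ denotes the part orthogonal to $B$. Moreover $\Gamma(t,s)=\langle e_t,e_s\rangle$ for a continuous family of unit vectors $e_t$ in a Hilbert space.

*Proof.* We discretise time as in [5,7]. In each interval of length $\Delta$, freeze the fields and update once every example whose clock rings. Also make three small changes:

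- replace $\eta$ by $\eta'=\eta-\Delta^{1/4}$;
- replace $z^-$ by a smooth function within $\Delta$ of it, with slope in $[-1,0]$;
- give the inputs Gaussian lengths.

Split both processes into drift and martingale parts. The Itô isometry, $\|G\|\le C$ and Gronwall's inequality bound their mean squared distance on $[0,t]$ by $C_tN(\Delta^{1/2}+o(1))$.

We use the following case of [6, Theorem 3.2]. Consider $w_{k+1}=w_k+X^{\sf T}\kappa_k(Xw_k)$, where $X$ has independent $N(0,1/N)$ entries, and $\kappa_k$ is smooth, Lipschitz and acts coordinatewise with independent side information. Then empirical averages of pseudo-Lipschitz functions of the fields converge in probability to those of
$$h_k+\sum_{j<k}\Gamma_{kj}\kappa_j.$$
The vector $h$ is centred Gaussian, with the limiting covariance of the weights. The matrix $\Gamma$ is defined by the rule that $x=\Gamma u$ solves
$$x_0=0,\qquad x_{k+1}=x_k+u_k+\alpha\mathbb Ed_k,\qquad d_k=\sum_{j\le k}\frac{\partial\kappa_k}{\partial h_j}x_j.$$

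We apply this to $w_\perp$, with $|y|$ and the ring indicators $s_k$ as side information. The overlaps with $B$ converge to constants by induction on $k$. The chain rule gives
$$d_k=-\eta's_k\iota_k\,(x_k+(\Gamma d)_k),\qquad0\le\iota_k\le1.$$

Fix $n$, put $\delta=\sqrt\Delta$, and define $\mathcal E(u)=\sum_{k<n}[2u_k(\Gamma u)_k+(1+\delta)u_k^2]$. We have
$$x_{k+1}^2-x_k^2\le2x_ku_k+(1+\delta)u_k^2+2\alpha x_k\mathbb Ed_k+(1+\delta^{-1})\alpha^2(\mathbb Ed_k)^2.$$
Also $x_kd_k\le-d_k(\Gamma d)_k-d_k^2/\eta'$ and $(\mathbb Ed_k)^2\le\Delta\,\mathbb Ed_k^2$. For small $\Delta$, $2/\eta'\ge1+\delta+(1+\delta^{-1})\alpha\Delta$. Summing over $k$ therefore gives
$$\mathcal E(u)\ge x_n^2+\alpha\,\mathbb E\,\mathcal E(d).$$
If $u$ vanishes before index $j$, then $d$ vanishes before $j+1$. Downward induction on $j$ shows $\mathcal E\ge0$. Hence the $\Gamma_{kj}$ are inner products of vectors of squared length $1+\delta$.

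Next, $\Gamma_{j+1,j}=1$, and Gronwall's inequality for $\mathbb E|d_k|$ gives $|\Gamma_{k+1,j}-\Gamma_{kj}|\le C_t\Delta$ for $k>j$. With the inner-product structure, this makes $\Gamma$ asymptotically equicontinuous in both arguments. The covariances and overlaps are asymptotically equicontinuous by Lemma 2.

Take a locally uniform subsequential limit as $\Delta\to0$. Given the finitely many rings, the recursion for $z$ is continuous in these data, and its fourth moments are bounded uniformly in $\Delta$. The limit is (6), with a positive semidefinite kernel of unit diagonal. ∎

### 4.2 Escape from the Boundary

*Proof of Proposition 7.* Put $\Lambda(t)=\mathbb E[z(t)^-]^2$. By Lemma 2, for $s\ge t$,
$$\mathbb E[z(s)-z(t)]^2+\mathbb E[h(s)-h(t)]^2\le C\min(1,s-t)\Lambda(t),\qquad\Lambda(s)\le Ce^{-c(s-t)}\Lambda(t). \tag{7}$$
So there are $L^2$ limits $z_\infty\ge0$ and $h_\infty$. The limit $R_\infty$ is positive by the proof of Lemma 3. It suffices to show $\mathbb P(z_\infty=0)=0$.

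For a small constant $s_0$, (7) also gives $\Lambda(s)\ge\Lambda(t)/2$ on $[t,t+s_0]$. In particular $\Lambda$ never vanishes.

*The limiting response.* Intersect over $t'$ the closed convex hulls of $\{e_t:t\ge t'\}$. Let $e_*$ be the element of least norm in this non-empty set, and put $r(s)=\langle e_*,e_s\rangle$. By (7), $\mathbb E\sum_{t_i>t}\kappa_i\le C\sqrt{\Lambda(t)}$. Taking convex combinations of (6) gives
$$z_\infty=R_\infty|y|+h_\infty+\sum_ir(t_i)\kappa_i. \tag{8}$$
If $e_*=0$, this variable has no atoms and we are done. Otherwise, every weak limit point $e'$ of $e_s$ satisfies $\langle e_*,e'\rangle\ge|e_*|^2$. Thus $r(s)\ge r_0>0$ for all large $s$.

*The noise is not predictable.* For $t<s\le t+s_0$, the increment $w_\perp(s)-w_\perp(t)$ has a martingale part of mean square at least $cN(s-t)\Lambda(t)$. Its drift has mean square at most $CN(s-t)^2\Lambda(t)$. The martingale part is orthogonal in $L^2$ to the past. After decreasing $s_0$, we get
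$${\rm Var}\big(h(s)\mid h|_{[0,t]}\big)\ge c(s-t)\Lambda(t).$$

Take $s\in t+[s_0/4,s_0/2]$ and $s'\in t+[3s_0/4,s_0]$. The conditional covariance matrix of $(h(s),h(s'))$ has determinant at least $c\Lambda(t)^2$ and trace at most $C\Lambda(t)$. Conditioning also on $h_\infty$ subtracts a matrix of rank at most one. So throughout at least one of the two intervals, call it $I$, the remaining variance is at least $c\Lambda(t)$.

*Escape.* Let $\mathcal A_t$ be generated by $y$, $h_\infty$, and by $h$ and the rings up to $t$. Let $Y_t$ be the right side of (8) with the sum restricted to $t_i\le t$. For large $t$ it increases to $z_\infty$.

Let $\hat z(s)$ be (6) with the rings after $t$ omitted. It equals $z(s)$ on an independent event of probability $e^{-(s-t)}$, so $\mathbb E[\hat z(s)-z(t)]^2\le C\Lambda(t)$ on $I$. Given $\mathcal A_t$, it is Gaussian with variance at least $c\Lambda(t)$.

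Suppose that $\Omega=\{z_\infty=0\}$ has positive probability. Let $\Omega_t\in\mathcal A_t$ be the event that

- $Y_t\ge-M\sqrt{\Lambda(t)}$, and
- $\mathbb E[\hat z(s)|\mathcal A_t]\le M\sqrt{\Lambda(t)}$ on at least half of $I$.

By (7) and Markov's inequality, a large fixed $M$ gives $\mathbb P(\Omega\cap\Omega_t)\ge\mathbb P(\Omega)/2$ for all $t$.

On $\Omega_t$, with conditional probability at least $c(M)>0$, the next ring falls at such an $s$ and $\hat z(s)<-M\sqrt{\Lambda(t)}/r_0$. This makes $Y$ positive, and hence $z_\infty>0$. So $\mathbb P(\Omega|\mathcal A_t)\le1-c(M)$ on $\Omega_t$ for all large $t$, contradicting Lévy's zero–one law. ∎

## 5 The Sparse Regime

### 5.1 Definitions

Fix $\epsilon_0\in(0,1)$ and consider times $1\le t\le(1-\epsilon_0)\log N$. Call an example *new* if its index is even and it has not yet been presented, and *old* otherwise. (The unpresented odd examples are kept aside for use in Section 6.1.)

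Let $\mathcal F_t$ be generated by the old examples and the clocks up to $t$. Then $w(t)$ is $\mathcal F_t$-measurable. Given $\mathcal F_t$, the new examples are independent with their original law. W.h.p. their number is $n\asymp Ne^{-t}$ throughout our time range. Let $\mathcal D$ be the event that this and Lemmas 1 and 3 hold.

Define the pending updates, the noise scale and the expected push by
$$b=\eta z^-(t),\qquad\sigma^2=N^{-1}\mathbb E\big[\|b\|^2\mid\mathcal F_t\big],\qquad g=\mathbb E[Hb\mid\mathcal F_t].$$
Let $f^2$ be the fraction of $\sigma^2$ contributed by new examples. On $\mathcal D$,
$$f^2\sigma^2\asymp e^{-t},\qquad N\sigma^2\ge cN^{\epsilon_0}. \tag{9}$$
Chebyshev's inequality gives, except with probability $O(N^{-\epsilon_0/2})$,
$$\|b\|^2=N\sigma^2\big(1+O(N^{-\epsilon_0/4})\big). \tag{10}$$

For old $\mu$ we have $g_\mu=(Hb^{\rm old})_\mu+n\,v_\mu\cdot\bar v$. Here $\bar v$ is the average of $\eta(w\cdot v)^-v$ over an independent example $v$. It lies in ${\rm span}(B,w)$, has length at most $C/\sqrt N$, and is $(C/N)$-Lipschitz in $w$. In particular,
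$$\sum_\mu(n\,v_\mu\cdot\bar v)^2\le CNe^{-t}\sigma^2. \tag{11}$$

For large $\ell\le0.9t$, put $k=pe^{-\ell}$. We call the state *$\ell$-sparse* if $\|b\|^2\le2N\sigma^2$ and at most $k$ examples have $z_\mu\le\ell^2\sigma$. The symbol $\Pi$ denotes any factor of the form $C\ell^C$.

### 5.2 Weak Interactions

If the examples did not interact, each violated example would be corrected at its first ring and never updated again. The cumulative updates would be
$$\lambda_\mu^0(s)=b_\mu1\{\mu\text{ rings in }(t,t+s]\}.$$
For a time span $K$ define
$$r(s)=\lambda(s)-\lambda^0(s),\qquad b^u=b-\lambda^0(K),\qquad r'=b(t+K)-b^u.$$
Let $Z_\mu$ start at $z_\mu(t)$ and be driven by $(H\lambda^0(s))_\mu$, using the clock of $\mu$.

**Lemma 9.** Condition on data satisfying Lemma 1 and on a history that is $\ell$-sparse at $t$. Let $1\le K\le\ell^2$ and $k'=5kK$. Outside an event of probability $e^{-k}$, which is discarded in the expectations below, at most $k'$ updates occur. Moreover, for any fixed set $S$ of at most $2k$ examples,
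$$\sup_{s\le K}\|H\lambda(s)\|_{(k')}^2\le Ck'\ell\sigma^2, \tag{12}$$
$$\mathbb E\sup_{s\le K}\|r(s)\|^2+\mathbb E\|r'\|^2\le\Pi k\sigma^2, \tag{13}$$
$$\mathbb E\sup_{s\le K}\|Hr(s)\|_{(k')}^2+\mathbb E\|Hr'\|_{(k')}^2+\mathbb E\sum_{\mu\in S}[z_\mu(t+K)-Z_\mu(K)]^2\le\Pi ke^{-\ell}\sigma^2. \tag{14}$$
In (14), $r'$ may be restricted to any subset of its entries.

*Proof.* Stop when the number of updates first exceeds $k'$. Until then, Lemma 2 and (2) give (12). So at most $k$ entries of $H\lambda$ exceed $\ell^2\sigma/2$ in modulus. Since
$$z(t+s)=z(t)+\lambda(s)+H\lambda(s),\qquad\lambda\ge0,$$
at most $2k$ examples are violated at any moment. The number of updates is dominated by a Poisson variable of mean $2kK$, which exceeds $k'$ with probability at most $e^{-k}$.

At a ring, $\lambda_\mu$ becomes $\lambda_\mu+\eta[z_\mu(t)+\lambda_\mu+(H\lambda)_\mu]^-$. This map is 1-Lipschitz in $\lambda_\mu$ and 2-Lipschitz in $(H\lambda)_\mu$. Thus $|r_\mu|$ grows by at most $2|(H\lambda)_\mu|$. It grows only if $\mu$ is violated at that moment or was violated at $t$.

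For a predictable $X$ and a rate-one clock, $\mathbb E(\sum_{\rm rings}X)^2\le2(1+K)\,\mathbb E\int_0^KX^2ds$. With (12) this bounds $r$. The vector $r'$ has at most $3k$ non-zero entries, and $|r'_\mu|\le2|r_\mu(K)|+2|(H\lambda(K))_\mu|$. This proves (13).

Applying (2) bounds the first two terms of (14). For the third, the same Lipschitz property gives
$$|z_\mu(t+K)-Z_\mu(K)|\le|(Hr(K))_\mu|+2\sum_{\text{rings }s\text{ of }\mu}|(Hr(s-))_\mu|.$$
Now square, sum over $S$ and use the clock inequality again. ∎

### 5.3 Gaussian Approximation

From now on a *block* has length $K\in[\sqrt\ell,3\sqrt\ell]$ and ends before $(1-\epsilon_0)\log N$. Thus $\Pi=e^{o(K)}$ as $\ell\to\infty$, while $e^{CK}=N^{o(1)}$.

For old $\mu$ put
$$\gamma_\mu=g_\mu/\sigma,\qquad a_\mu^2=\sigma^{-2}\sum_{\nu\ {\rm old}}H_{\mu\nu}^2b_\nu^2,\qquad\hat g_\mu=(H(b^u)^{\rm old})_\mu+e^{-K}n\,v_\mu\cdot\bar v.$$
Call $\mu$ *regular* if $\frac14\le a_\mu^2+f^2\le4$.

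On $\mathcal D$, all but $2\log^2N$ old examples are regular. This follows from Lemma 1(b) when that applies to $b^{\rm old}$. When it does not, Lemma 3 shows that $\|b^{\rm old}\|$ is at most polylog. Then $a_\mu=o(1)$ and $f=1-o(1)$.

Whenever we condition on $\mathcal F_t$, we use only the $\mathcal F_t$-measurable consequences of $\mathcal D$ and of sparsity.

**Lemma 10.** Assume $\mathcal D$ and $\ell$-sparsity, and let $N$ be large. For regular $\mu$, consider the law of $(Z_\mu(K),\hat g_\mu)/\sigma$ given $\mathcal F_t$. It is within Prokhorov distance $e^{-6K}$ of the law of $(Z(K),g(K))$ in (5), with parameters $\gamma_\mu,a_\mu,f$ and $Z(0)=z_\mu/\sigma$.

For all but $kN^{-\epsilon_0/3}$ regular partners $\mu'$, the same holds jointly for $\mu$ and $\mu'$, with two independent processes (5).

*Proof.* Condition on the clocks of $\mu$ and $\mu'$. Each has at most $10K$ rings, except with probability $e^{-10K}$. The outputs are $CK$-Lipschitz functions of $O(K)$ noise values. These values form a sum of independent vectors indexed by the other examples $\nu$.

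By (9) and Lemma 3, an old example contributes at most ${\rm polylog}\cdot N^{-\epsilon_0/2}$ in units of $\sigma$. In particular the contributions of $\mu$ and $\mu'$ to each other can be dropped. The sum of the third absolute moments, including the new examples, obeys the same bound.

The means agree with (5) by the definition of $g$. For $s\le s'$, the old examples give covariance $a_\mu^2(1-e^{-s})e^{-s'}$, which is that of the bridge.

For a new example $v$, condition on its projection onto ${\rm span}(B,w)$; the remainder is uniform on a sphere. By Lemma 3 the projections of $v_\mu$ and $v_{\mu'}$ have length at most ${\rm polylog}/\sqrt N$. With $b_v=\eta(w\cdot v)^-$, this gives
$$\mathbb E[(v_\mu\cdot v)(v_{\mu'}\cdot v)b_v^2]=\frac{\mathbb Eb_v^2}N\Big(\delta_{\mu\mu'}+O\Big(\frac{\rm polylog}{\sqrt N}\Big)\Big),\qquad|v_\mu\cdot\bar v|\le\frac{\rm polylog}N.$$
So the new examples give the covariance of independent copies of $fW^0$, up to $O(N^{-1/3})$.

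The cross-covariance from old examples is a bounded multiple of $(Hx)_{\mu'}$, where $x_\nu=H_{\mu\nu}(b_\nu^{\rm old})^2/\sigma^2$. This vector has at most $k$ non-zero entries, and $\|x\|^2\le{\rm polylog}/\sigma^2$. By (2) and (9), $|(Hx)_{\mu'}|>N^{-\epsilon_0/4}$ for at most $\frac12kN^{-\epsilon_0/3}$ indices.

Now apply Lindeberg's replacement argument to test functions smoothed on the scale $e^{-10K}$. Their first three derivatives are $N^{o(1)}$, so the total error is a negative power of $N$. ∎

### 5.4 The Effect of One Block

Let $S$ be the set of old examples with $z_\mu\le\ell^2\sigma$ or $|g_\mu|>\ell\sigma$. By (2) and (11),
$$|S|\le2k,\qquad\sum_{\mu\in S}(1+\gamma_\mu^2)\le Ck\ell. \tag{15}$$
For $S'\subset S$, let $\pi(S')$ be the sum of the probabilities $\pi$ of Section 3.2 over the regular members of $S'$. Define the set of *persistent errors*
$$\mathcal V(t)=\{\mu\text{ old}:\ -\sigma\le z_\mu\le-\sigma/3,\ |g_\mu|\le\sigma/6\}.$$

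**Proposition 11.** Fix $\epsilon\in(0,1)$ and $f_0>0$, and let $\ell$ and $N$ be large. Let $S'\subset S$ be $\mathcal F_t$-measurable. On the event that $\mathcal D$ holds and the state at $t$ is $\ell$-sparse, the following hold outside a set of probability $Ce^{-\epsilon K/2}$.

(i) $\sigma(t+K)^2=e^{-K}\sigma^2(1+O(e^{-K}))$, and (10) holds at $t+K$.

(ii) The number of examples with $z_\mu(t+K)\le4\ell^2\sigma(t+K)$ is at most $ke^{-(c_0-\epsilon)K}$.

(iii) If $f\ge f_0$, that number is also at most $e^{\epsilon K}\min\{ke^{-\theta K},\ \pi(S)+ke^{-0.95K}\}$.

(iv) $|\mathcal V(t+K)|\ge\pi(S')-|S'|e^{-3K/2}-pe^{-1.95\ell}-kN^{-\epsilon_0/20}$.

The required size of $\ell$ depends on $f_0$ only in (iii).

*Proof.* Given all data and the history, $\|b^u\|^2$ has mean $e^{-K}\|b\|^2$ and variance at most $\|b\|_\infty^2\|b\|^2$. Together with (9), (10) and (13), this gives (i).

We next bound the errors of the comparison. Let $n',\bar v'$ be the values of $n,\bar v$ at $t+K$. For $\mu$ old at $t$,
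$$g_\mu(t+K)-\hat g_\mu=(H(r')^{\rm old})_\mu+v_\mu\cdot(n'\bar v'-e^{-K}n\bar v),$$
where "old" now refers to time $t+K$. We have $\mathbb E(n'-e^{-K}n)^2\le n$ and $|\bar v'-\bar v|\le C\sigma/\sqrt N$. So the last term has expected sum of squares at most $C\sigma^2(ke^{-\ell}+1)$.

By (14) and Markov's inequality, all but $e^{4K}(ke^{-\ell}+1)$ members of $S$ therefore satisfy
$$|z_\mu(t+K)-Z_\mu(K)|+|g_\mu(t+K)-\hat g_\mu|\le\sigma e^{-K}. \tag{16}$$

For the upper bounds, first consider old $\mu\notin S$. Then
$$z_\mu(t+K)\ge z_\mu(t)+g_\mu+(Hb^{\rm new})_\mu-n\,v_\mu\cdot\bar v-(Hb^u)_\mu+(Hr(K))_\mu.$$
The vectors $b^{\rm new}$ and $b^u$ have $O(ke^{-K})$ non-zero entries. By (2), (11) and (14), each of the last four terms is at most $\ell\sigma$ in modulus, apart from $O(ke^{-K})$ indices. All other old $\mu\notin S$ have $z_\mu(t+K)\ge(\ell^2-5\ell)\sigma$ and are not counted in (ii). The new examples also number $O(ke^{-K})$.

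A member of $S$ that satisfies (16) and is counted has $Z_\mu(K)\le5\ell^2\sigma e^{-K/2}$. Apply Lemma 10 and Lemma 6(a), (b), (d) with $M=6\ell^2$, and sum using (15). Markov's inequality gives (ii) and (iii).

For (iv), take a Lipschitz function with values in $[0,1]$. Let it equal one on the rectangle defining $\pi$, and zero outside the $0.01$-neighbourhood of that rectangle. Evaluate it at $e^{K/2}(Z_\mu(K),\hat g_\mu)/\sigma$ and sum over regular $\mu\in S'$.

By Lemma 10, the conditional mean of the sum is at least $\pi(S')-C|S'|e^{-5K}$. Its variance is at most $C|S'|^2e^{-5K}+Ck^2N^{-\epsilon_0/3}$. By (i), every contributing index that satisfies (16) belongs to $\mathcal V(t+K)$. Chebyshev's inequality completes the proof. ∎

## 6 Derivation of the Exponents

### 6.1 Training Error

Let $t_N\to\infty$ with $t_N\le(1-\epsilon_0)\log N$. Fix $0<\epsilon<\epsilon_0/60$ and a small tolerance $\vartheta>0$ for probabilities.

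We iterate Proposition 11 with $K=\sqrt\ell$, lengthening the last block so that it ends at $t_N$. In each block $\ell$ increases by a fixed multiple of $K$. Hence the failure probabilities, and the errors in (i), have sums that tend to zero as the initial value of $\ell$ grows. The iteration has three stages.

*Stage I: exponential thinning.* Choose $\ell_0$ so large that the total failure probability of (i) and (ii), applied with $c_0/2$ in place of $\epsilon$, is below $\vartheta$. By Proposition 7, (7) and (10), there is a fixed $t_0\ge2\ell_0$ at which the state is w.h.p. $\ell_0$-sparse.

By (ii) we can increase $\ell$ by $c_0K/2$ in each block. By (i) and (9), at the ends of all blocks in all stages,
$$\sigma\asymp e^{-t/2},\qquad f\ge f_0=ce^{-t_0/2}.$$
Continue until $\ell\ge\ell_1$. Here $\ell_1\ge t_0$ is a constant, large in terms of $f_0$, $\epsilon$ and $\vartheta$.

*Stage II: finding persistent errors.* The lower bound needs a population larger than the error term in (iv). We show that at a bounded time there are at least $pe^{-1.9\ell}$ old examples with
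$$|z_\mu|\le A\sigma,\qquad|g_\mu|\le A\sigma, \tag{17}$$
where $A\ge1$ depends on $\vartheta$ but not on $\ell_1$.

As long as $\pi(S)\le ke^{-0.95K}$, part (iii) lets us increase $\ell$ by $0.9K$. We stop when this condition fails or when $\ell\ge0.8t$. One of the two occurs within time $C\ell_1$.

If the condition fails, use that block to increase $\ell$ by $(\theta-\epsilon)K$. Part (iv) with $S'=S$ gives $|\mathcal V(t+K)|\ge ke^{-K}$, which is more than enough.

Otherwise we reach $\ell\ge0.8t$, at a deterministic time $t$ independent of $N$. Consider the unpresented odd examples. Given the presented examples and the clocks, they are independent with their original law. By Lemma 3, w.h.p. at least $cpe^{-3t/2}$ of them have $|z_\mu|\le e^{-t/2}$ and $|y_\mu|\le1$.

For such an example $g_\mu=v_\mu\cdot X_\mu$, where
$$X_\mu=\sum_{\nu\ {\rm old},\ \nu\ne\mu}b_\nu v_\nu+n\bar v.$$
This vector is independent of $v_\mu$, and $|X_\mu|\le C\sqrt N\sigma$ on our event. Given $X_\mu$ and these bounded values of $z_\mu,y_\mu$, the second moment of $g_\mu$ is at most $C|X_\mu|^2/N$. For large $A$, half of the candidates therefore satisfy (17), except with probability $\vartheta$. Finally,
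$$cpe^{-3t/2}\ge cpe^{-1.875\ell}\ge2pe^{-1.9\ell}.$$

Stage II can end in only $O(\sqrt{\ell_1})$ ways, and each gives a deterministic schedule of blocks. The total failure probability for each schedule is at most $e^{-c\epsilon\sqrt{\ell_1}}$, so we may take a union over them.

*Stage III: the two-sided recursion.* By (iii) we increase $\ell$ by $(\theta-\epsilon)K$ in each block. Apply (iv) first to the set found in Stage II, and afterwards to $S'=\mathcal V(t)$. Lemma 6(c) gives
$$|\mathcal V(t+K)|\ge e^{-(\theta+\epsilon)K}|S'|,$$
provided $|S'|\ge pe^{-1.9\ell}$ and $|S'|\ge kN^{-3\epsilon}$.

The first condition is preserved because $1.9(\theta-\epsilon)\ge\theta+\epsilon$. The second holds because the recursion keeps $|S'|/k\ge e^{-2\epsilon t-O(1)}$. All three stages preserve $\ell\le0.9t$.

Consequently, with probability at least $1-C\vartheta-o(1)$, the state at $t=t_N$ is $\ell$-sparse, $f\ge f_0$, and
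$$\ell=(\theta-\epsilon)t+O(1),\qquad\sigma\asymp e^{-t/2},\qquad|\mathcal V(t)|\ge pe^{-(\theta+\epsilon)t-O(1)}. \tag{18}$$
The constants here depend on $\epsilon$ and $\vartheta$ but not on $N$. Since $|\mathcal V(t)|\le pE_{\rm t}(t)\le pe^{-\ell}$, and $\epsilon,\vartheta$ are arbitrary, Theorem 1 follows. ∎

### 6.2 The Ridge

Start from (18) and apply Lemma 9 with $K=\ell^2$. By Lemma 2, the motion after that span satisfies
$$\mathbb E\|z(\infty)-z(t+K)\|^2\le Ce^{-c\ell^2}N\sigma^2=o(k\sigma^2). \tag{19}$$

At most $k$ examples start below $\ell^2\sigma$. By (12), at most $k$ are pushed down by more than $\ell^2\sigma/2$. With (19), w.h.p. at most $3k$ end below $\ell^2\sigma/4$. Choosing $e^{-t/2}=x_N$ gives
$$F(x_N)\le Cx_N^{2(\theta-\epsilon)}.$$

For $\mu\in\mathcal V(t)$ we have $z_\mu(t)+\lambda_\mu^0\le\sigma$. By (12), (13) and (19), the expected number of these examples that end above $e^{2\epsilon t}\sigma$ is at most $\Pi ke^{-4\epsilon t}$. This is $o(|\mathcal V(t)|)$. Choosing $e^{-(1/2-3\epsilon)t}=x_N$ gives
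$$F(x_N)\ge cx_N^{(\theta+\epsilon)/(1/2-3\epsilon)}.$$

Under the hypothesis of Theorem 2, both choices of $t$ are in the permitted range when $\epsilon_0$ and $\epsilon$ are small. Letting $\epsilon,\vartheta\to0$ proves the theorem. ∎

### 6.3 Learning Time

Take $\epsilon_0$ small, $t=(1-\epsilon_0)\log N$ and $K=(1-\theta-\epsilon_0)\log N$. Note that $K\le\ell^2$. By (18), $|\mathcal V(t)|\ge N^{1-\theta}$ and $k\le N^{3\epsilon}|\mathcal V(t)|$.

Given $\mathcal F_t$, the variables $((Hb)_\mu-g_\mu)/\sigma$ are asymptotically $N(0,f^2)$ and pairwise independent. This is the computation for new examples in Lemma 10. So w.h.p. a subset $\mathcal V'$, containing at least a third of $\mathcal V(t)$, satisfies $z_\mu(t)+(Hb)_\mu\le-\sigma/6$.

Now condition on all data. We have $\lambda(K)=b-b^u+r(K)$ and $\mathbb E\|Hb^u\|_{(k)}^2\le\Pi ke^{-K}\sigma^2$. By (13) and (14), a uniformly chosen $\mu\in\mathcal V'$ satisfies w.h.p.
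$$z_\mu(t)+(H\lambda(K))_\mu\le-\sigma/7,\qquad\lambda_\mu(K)\le N^{2\epsilon}\sigma.$$

Delete the rings of $\mu$ after $t$. The bound on the number of updates in Lemma 9 holds for this run too. Since (1) is 1-Lipschitz, the two weight vectors differ by at most $\lambda_\mu(K)$. By Lemma 1(a), the cumulative updates of the other examples then differ by at most $3\lambda_\mu(K)$ in norm. Their push on $\mu$ changes by at most $\Pi e^{-\ell/2}\lambda_\mu(K)=o(\sigma)$.

Thus w.h.p. $\mu$ is still violated at $t+K$ in the modified run. For each $\mu$, this event is independent of its own clock.

About $|\mathcal V'|e^{-K}\to\infty$ members of $\mathcal V'$ have no ring during this span, and for them the two runs coincide. The expected number of these that are not violated at $t+K$ is $o(|\mathcal V'|e^{-K})$. Hence some example is still violated. Zero error is absorbing, so $T>(2-\theta-2\epsilon_0)\log N$. This proves Theorem 3. ∎

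## 7 Discussion

We have obtained exact late-time exponents for an error-correcting rule at finite $\alpha$. They depend on the learning rate alone. At $\eta=1$ the final weight within $x$ of the boundary is $x^{1/2+o(1)}$, so for spherical inputs the ridge described in [2] has a square-root law in place of a finite mass. For $1<\eta<2$ a weaker ridge survives. It corresponds, in the integrated and logarithmic sense of Theorem 2, to a density $x^{1/2-1/\eta}$. The exponent of this singularity vanishes only at $\eta=2$.

Theorem 3 shows a cost of this layer. Every example has been seen after $(1+o(1))\,p\log p$ presentations, but perfect learning takes asymptotically at least $\frac54+\frac1{2\eta}$ times as long.

The exponents also provide a non-Hebbian benchmark for approximate theories. Suppose one keeps only the jump and diffusion terms of the equation in [2], with a diffusion coefficient decaying at rate one per pass. Rescaling then gives the generator (3). These two terms have the same form in the full theory of [2] and in all three of its approximations. This suggests a reason why even the simplest approximation describes AdaTron learning well. We have not proved that the other terms are negligible in those equations.

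Several questions remain open.

- We have determined exponents, but not prefactors or a matching upper bound on $T$.
- Our proof uses rotation invariance, so binary inputs are not covered.
- For $\eta<1$ a single presentation no longer corrects an error, and (3) does not describe the boundary layer.
- Beyond $\log N$ passes we expect a few examples to dominate the noise, so that the Gaussian approximation of Section 5 must be replaced.
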